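\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\KL}{\mathsf{KL}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\title[A Short Proof For Best of $n$ Alignment]{A Short Proof Of The Information
Theoretic Guarantees\\ For Best of $n$ Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Best of $n$ alignment draws $n$ responses from a reference policy and keeps one
with the highest reward. Mroueh (2024) proved that the resulting policy is within
$\KL$ divergence $\log n-\frac{n-1}{n}$ of the reference when the reward can be
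inverted, pointwise or in distribution, and gave conditions for equality. We give
a half-page proof of this theorem that uses no quantile representation, no density
of an order statistic and no data processing inequality. It rests on one
observation: if all $n$ samples lie in a set, then so does the selected one. The
proof needs no invertibility assumption, and the bound holds for every rule that
selects one of the samples. The same computation gives the equality case, and a
change of weight in one integral gives the bounds for all $f$-divergences and
R\'enyi divergences.
\end{abstract}

\maketitle

\section{Introduction}

Alignment methods for language models are compared by how much reward they gain
for a given $\KL$ divergence from the reference policy $\piref$. A standard
baseline is the \emph{best of $n$ policy}, which draws $n$ independent responses
from $\piref$ and returns the one that a reward model ranks highest. Its
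divergence is usually reported through the formula $\log n-\frac{n-1}{n}$
\citep{stiennon,gao}.

\citet{hilton} derived this formula for continuously distributed rewards.
\citet{beirami} showed that for a one to one reward on a finite alphabet it is only
an upper bound, starting from the exact probability mass function of the policy.
\citet{gui} compared the discrete and continuous cases through Jensen's inequality.
The main theorem on best of $n$ in \citet[Theorem~1]{mroueh} extends the bound to
general response spaces and to rewards with a stochastic inverse, and gives
conditions for equality. Its proof combines an optimal transport map, the R\'enyi
representation of order statistics and two applications of the data processing
inequality.

All of these arguments first describe the law of the best sample and then bound its
divergence. We show that the first task can be skipped. Our contributions are as
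follows:
\begin{enumerate}
\item In Section~\ref{sec:align} we prove Theorem~1 of \citet{mroueh} in full,
inequality and equality together, from an inclusion of events and the maximum of
the polynomial $tu-u^n$. Our Theorem~\ref{thm:main} has fewer hypotheses, and its
inequality covers every selection rule.
\item In Proposition~\ref{pro:equality} we read off from the same proof exactly
when the bound is attained.
\item In Section~\ref{sec:further} we recover the $f$-divergence, R\'enyi divergence
and expected reward bounds of \citet{mroueh} for best of $n$, again without
inverting the reward.
\end{enumerate}
The ingredients are classical in auction theory and in the theory of
$f$-divergences. We credit them after the proof.

\section{The Best of $n$ Alignment Problem}\label{sec:align}

\subsection{Best of $n$ and Other Selection Policies}

Prompts $x$ have law $\rho$, responses lie in an arbitrary measurable space
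$\mathcal Y$, and the reward $r(x,y)$ is real valued and measurable. As in
\citet{mroueh}, divergences between policies are averaged over prompts:
\[
\KL(\pi\|\piref)=\int \KL\big(\pi(\cdot|x)\,\|\,\piref(\cdot|x)\big)\,d\rho(x).
\]
Given $x$, let $Y_1,\dots,Y_n$ be independent samples from $\piref(\cdot|x)$. We
call $\pi$ a \emph{selection policy} if $\pi(\cdot|x)$ is the law of $Y_I$ for a
random index $I\in\{1,\dots,n\}$. The index may depend in any way on the prompt,
the samples and extra randomness. We call $\pi$ a \emph{best of $n$ policy} if
$r(x,Y_I)=\max_i r(x,Y_i)$ almost surely. Ties may be broken arbitrarily.

Our bounds do not depend on the prompt, so in all proofs we fix $x$ and write
\[
P=\piref(\cdot|x),\qquad Q=\pi(\cdot|x),\qquad r=r(x,\cdot),\qquad F(s)=P(r\le s).
\]
We also write $a_+=\max(a,0)$ and $0\log 0=0$.

We recall the two assumptions of \citet{mroueh} for comparison. Our proof uses
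neither.

\begin{assumption}\label{as:one}
For each prompt, the reward is a one to one function of the response.
\end{assumption}

\begin{assumption}\label{as:two}
For each prompt, a single Markov kernel from $\mathbb R$ to $\mathcal Y$ sends the
law of $r(Y_1)$ to $P$ and the law of $r(Y_I)$ to $Q$.
\end{assumption}

Theorem~1 of that paper states that the best of $n$ policy satisfies
$\KL(\pi\|\piref)\le\log n-\frac{n-1}{n}$ under Assumption~\ref{as:one} with
$\mathcal Y$ finite, or under Assumption~\ref{as:two}. It also states that equality
holds under Assumption~\ref{as:one} when $\mathcal Y$ is infinite and $F$ is
continuous and strictly increasing for every prompt.

\subsection{$\KL$ Guarantees: A Reduction to Events}

We first bound one family of convex functions of the likelihood ratio.

\begin{lemma}\label{lem:hinge}
Let $n\ge2$. For every selection policy, $Q$ has a density $w$ with respect to $P$
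with $0\le w\le n$, and
\begin{equation}\label{eq:hinge}
H(t):=\int (t-w)_+\,dP\;\le\;(n-1)\Big(\frac tn\Big)^{\frac n{n-1}}
\qquad\text{for } 0<t<n.
\end{equation}
Equality holds for a best of $n$ policy if $F$ is continuous.
\end{lemma}

\begin{proof}
The response $Y_I$ lies in a measurable set $A$ if all the samples do, and only if
at least one of them does. Hence
\begin{equation}\label{eq:events}
P(A)^n\le Q(A)\le nP(A).
\end{equation}
The right inequality gives the density $w$, by the Radon--Nikodym theorem. The
quantity $tP(A)-Q(A)=\int_A(t-w)\,dP$ is largest for $A=\{w\le t\}$, so the left
inequality gives
\begin{equation}\label{eq:max}
H(t)=\max_A\big(tP(A)-Q(A)\big)\le\max_{0\le u\le1}\,(tu-u^n).
\end{equation}
The last maximum is attained at $u_t=(t/n)^{1/(n-1)}\in(0,1)$ and equals
$(n-1)u_t^n$. This proves \eqref{eq:hinge}.

If $F$ is continuous, choose $s$ with $F(s)=u_t$ and take $A=\{r\le s\}$. The best
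sample lies in $A$ exactly when all the samples do. Thus $P(A)=u_t$ and
$Q(A)=u_t^n$, and \eqref{eq:max} is an equality.
\end{proof}

Integrating the lemma against $dt/t$ gives the main result.

\begin{theorem}\label{thm:main}
For every $n\ge1$, every selection policy, and in particular every best of $n$
policy, satisfies
\[
\KL(\pi\|\piref)\le\log n-\frac{n-1}{n}.
\]
Equality holds for a best of $n$ policy if $F$ is continuous for every prompt.
\end{theorem}

\begin{proof}
For $n=1$ both sides vanish, so let $n\ge2$. Since $0\le w\le n$, we have pointwise
\[
w\log w-w\log n+n-w=\int_0^n(t-w)_+\,\frac{dt}{t}.
\]
Integrate with respect to $P$, using $\int w\,dP=1$ and
$\int w\log w\,dP=\KL(Q\|P)$. Tonelli's theorem and Lemma~\ref{lem:hinge} give
\[
\KL(Q\|P)-\log n+n-1=\int_0^nH(t)\,\frac{dt}{t}
\le(n-1)\int_0^n\Big(\frac tn\Big)^{\frac n{n-1}}\frac{dt}{t}=\frac{(n-1)^2}{n},
\]
with equality for best of $n$ when $F$ is continuous. As
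$\frac{(n-1)^2}{n}-(n-1)=-\frac{n-1}{n}$, averaging over prompts proves both claims.
\end{proof}

Theorem~\ref{thm:main} contains all three cases of \citet[Theorem~1]{mroueh}. The
inequality needs neither assumption, and the equality needs neither a one to one
reward nor a strictly increasing $F$.

\runin{Comparison with Earlier Proofs.}
The shortest earlier route that we know is the argument of \citet{mroueh} with the
exponential variables replaced by uniform ones, as in \citet[Lemma~2.3]{beirami}. It
has five steps:
\begin{enumerate}
\item[(a)] represent the reward as a monotone function of a uniform variable;
\item[(b)] represent the best reward as the same function of a maximum of $n$
uniforms, and compute the density and the divergence of that maximum;
\item[(c)] apply the data processing inequality, or Jensen's inequality on each
level set of the reward;
\item[(d)] return from rewards to responses, by inverting the reward or by analyzing
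the ties;
\item[(e)] for the equality, show that nothing was lost in (c) and (d).
\end{enumerate}
Our proof stays on $\mathcal Y$ and never determines $Q$ or $w$. It therefore needs
no representation, no data processing and no return to responses. It treats discrete
and continuous rewards alike, and the equality is checked on one set for each $t$.
Beyond calculus it uses only the theorems of Radon--Nikodym and Tonelli. On a finite
alphabet these amount to a division and the exchange of a finite sum with an
integral.

\runin{Origin of the Ingredients.}
The right inequality in \eqref{eq:events} is the union bound. It appears for general
selection rules in \citet[Lemma~29]{block}, and by itself it gives only
$\KL\le\log n$ (see for example \citealp[Appendix~A.3]{bilal}). The left inequality,
written for the complement of $A$, is the easy direction of the feasibility
criterion for reduced form auctions \citep{matthews,border}. For a symmetric rule,
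$w/n$ is the probability that a bidder wins given their type. \citet{hart} recast
that criterion as second order stochastic dominance, and inequality \eqref{eq:hinge}
is in substance the necessity of their condition. Writing a divergence as a mixture
of quantities such as $H(t)$, known as hockey stick divergences, is also standard
\citep{liese,sason}. \citet{shin} recently used comparisons of this kind for
approximate rejection sampling. What we add is the observation that these facts
combine into a direct proof of the best of $n$ theorem, including its equality case.
We are not aware of an earlier proof along these lines.

\begin{remark}
Assumption~\ref{as:two} is a real restriction. Let $P$ be uniform on $\{0,1\}$, let
$r$ be constant, let $n\ge2$, and break ties in favor of the response $1$. Then
$r(Y_1)$ and $r(Y_I)$ have the same law, but $Q(\{0\})=2^{-n}\ne P(\{0\})$. No kernel
as in Assumption~\ref{as:two} exists, while Theorem~\ref{thm:main} applies.
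\end{remark}

\runin{When the Bound Is Attained.}
The only loss in the proof occurs in \eqref{eq:max}. This yields a converse, proved
in Appendix~\ref{app:proofs}.

\begin{proposition}\label{pro:equality}
Let $n\ge2$ and fix a prompt. A selection policy satisfies
$\KL(Q\|P)=\log n-\frac{n-1}{n}$ if and only if it is a best of $n$ policy for some
reward whose distribution function under $P$ is continuous. In particular, under
Assumption~\ref{as:one}, the best of $n$ policy attains the bound if and only if $F$
is continuous.
\end{proposition}

\section{Guarantees for Other Divergences and for Reward Improvement}
\label{sec:further}

\subsection{$f$-Divergences and R\'enyi Divergences}

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and put
$f(0)=\lim_{a\downarrow0}f(a)\in(-\infty,\infty]$. For
$\alpha\in(0,1)\cup(1,\infty)$, the $f$-divergence and the R\'enyi divergence are
\[
\mathrm D_f(Q\|P)=\int f(w)\,dP,\qquad
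D_\alpha(Q\|P)=\frac1{\alpha-1}\log\int w^\alpha\,dP.
\]
The weight $1/t$ in the proof of Theorem~\ref{thm:main} is the second derivative of
$t\log t$. Replacing it by $f''$ gives Theorems~5 and~6 of \citet{mroueh} without
Assumption~\ref{as:two}. The details are in Appendix~\ref{app:proofs}, and
Table~\ref{tab:f} lists the usual cases.

\begin{theorem}\label{thm:f}
Every selection policy satisfies, at each prompt,
\[
\mathrm D_f(Q\|P)\le\int_0^1f(nu^{n-1})\,du,\qquad
D_\alpha(Q\|P)\le\frac1{\alpha-1}\log\frac{n^\alpha}{\alpha(n-1)+1}.
\]
Both are equalities for a best of $n$ policy if $F$ is continuous. The bounds
persist after averaging over prompts, which for $D_\alpha$ may be done inside or
outside the logarithm.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Divergence & $f(a)$ & $\int_0^1f(nu^{n-1})\,du$\\ \hline
$\KL(Q\|P)$ & $a\log a$ & $\log n-(n-1)/n$\\ \hline
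$\KL(P\|Q)$ & $-\log a$ & $n-1-\log n$\\ \hline
Chi-squared & $(a-1)^2$ & $(n-1)^2/(2n-1)$\\ \hline
Total variation & $\frac12|a-1|$ & $(n-1)\,n^{-n/(n-1)}$\\ \hline
Squared Hellinger & $(1-\sqrt a)^2$ & $2(\sqrt n-1)^2/(n+1)$\\ \hline
\end{tabular}
\medskip
\caption{The best of $n$ constants of Mroueh (2024), for $n\ge2$. They bound the
divergence of every selection policy.}
\label{tab:f}
\end{table}

\subsection{Reward Improvement}

\citet[Corollary~1]{mroueh} combines the $\KL$ bound with the standard
transportation inequality for sub-Gaussian variables \citep[Chapter~4]{blm}. With
Theorem~\ref{thm:main}, the same deduction no longer requires
Assumption~\ref{as:two}.

\begin{corollary}\label{cor:reward}
Suppose that at each prompt $r$ is $P$-integrable and
$\log\mathbb E_Pe^{\lambda(r-\mathbb E_Pr)}\le\lambda^2\sigma^2/2$ for all
$\lambda>0$. Then every best of $n$ policy satisfies, at each prompt and hence on
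average,
\[
0\le\mathbb E_Qr-\mathbb E_Pr\le\sqrt{2\sigma^2\Big(\log n-\frac{n-1}{n}\Big)}.
\]
\end{corollary}

\section{Conclusion}

The bound $\log n-\frac{n-1}{n}$ follows from the fact that the output is one of $n$
independent samples. The reward enters only in the equality case, where its sublevel
sets make the inequality $Q(A)\ge P(A)^n$ tight. This gives a shorter proof of the
divergence guarantees for best of $n$ and removes the assumptions on the reward from
the upper bounds.

\begin{thebibliography}{99}

\bibitem[Beirami et~al.(2024)]{beirami}
A.~Beirami, A.~Agarwal, J.~Berant, A.~D'Amour, J.~Eisenstein, C.~Nagpal, and
A.~T. Suresh. Theoretical guarantees on the best-of-$n$ alignment policy.
arXiv:2401.01879, 2024. Also in \emph{ICML}, 2025.

\bibitem[Bilal et~al.(2026)]{bilal}
A.~Bilal, M.~A. Mohsin, M.~Umer, A.~Aali, M.~U. Khanzada, M.~U. Rafique, Z.~He,
E.~Fox, and D.~F. Hougen. $S^3$: Stratified scaling search for test-time in
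diffusion language models. arXiv:2604.06260, 2026.

\bibitem[Block and Polyanskiy(2023)]{block}
A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling
with applications to smoothed online learning. arXiv:2302.04658, 2023.

\bibitem[Border(1991)]{border}
K.~C. Border. Implementation of reduced form auctions: A geometric approach.
\emph{Econometrica}, 59(4):1175--1187, 1991.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A
Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Gao et~al.(2023)]{gao}
L.~Gao, J.~Schulman, and J.~Hilton. Scaling laws for reward model overoptimization.
In \emph{ICML}, 2023.

\bibitem[Gui et~al.(2024)]{gui}
L.~Gui, C.~G\^arbacea, and V.~Veitch. BoNBoN alignment for large language models and
the sweetness of best-of-$n$ sampling. arXiv:2406.00832, 2024.

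\bibitem[Hart and Reny(2015)]{hart}
S.~Hart and P.~J. Reny. Implementation of reduced form mechanisms: A simple approach
and a new characterization. \emph{Economic Theory Bulletin}, 3(1):1--8, 2015.

\bibitem[Hilton and Gao(2022)]{hilton}
J.~Hilton and L.~Gao. Measuring Goodhart's law. OpenAI blog, 2022.

\bibitem[Liese and Vajda(2006)]{liese}
F.~Liese and I.~Vajda. On divergences and informations in statistics and information
theory. \emph{IEEE Transactions on Information Theory}, 52(10):4394--4412, 2006.

\bibitem[Matthews(1984)]{matthews}
S.~A. Matthews. On the implementability of reduced form auctions.
\emph{Econometrica}, 52(6):1519--1522, 1984.

\bibitem[Mroueh(2024)]{mroueh}
Y.~Mroueh. Information theoretic guarantees for policy alignment in large language
models. arXiv:2406.05883, 2024.

\bibitem[Sason and Verd\'u(2016)]{sason}
I.~Sason and S.~Verd\'u. $f$-divergence inequalities. \emph{IEEE Transactions on
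Information Theory}, 62(11):5973--6006, 2016.

\bibitem[Shin et~al.(2026)]{shin}
S.~Shin, J.~Pang, and K.-S. Jun. Uniform race: Parameter-free approximate rejection
sampling. arXiv:2609.34639, 2026.

\bibitem[Stiennon et~al.(2020)]{stiennon}
N.~Stiennon, L.~Ouyang, J.~Wu, D.~Ziegler, R.~Lowe, C.~Voss, A.~Radford, D.~Amodei,
and P.~Christiano. Learning to summarize with human feedback. In \emph{NeurIPS},
2020.

\end{thebibliography}

\appendix

\section{Scope and Limitations}

The proof of Theorem~\ref{thm:main} is complete in Section~\ref{sec:align} and uses
nothing below. It requires the samples to be independent given the prompt, and their
number to be fixed. We do not revisit the results of \citet{mroueh} on reinforcement
learning policies, tail adaptive transportation inequalities or golden rewards.

\section{Proofs of the Further Results}\label{app:proofs}

\subsection{Equality in the $\KL$ Bound}

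\begin{proof}[Proof of Proposition~\ref{pro:equality}]
Sufficiency was shown in the proof of Theorem~\ref{thm:main}. Conversely, suppose
that the bound is attained. Both sides of \eqref{eq:hinge} are continuous in $t$ and
have the same finite integral against $dt/t$, so they agree on $(0,n)$. Take right
derivatives, using dominated convergence on the left side. This gives
\[
P(w\le t)=u_t\qquad\text{for }0<t<n.
\]
Since $u_t$ increases continuously from $0$ to $1$, the distribution function of $w$
under $P$ is continuous. Moreover
\[
Q(w\le t)=tP(w\le t)-H(t)=tu_t-(tu_t-u_t^n)=u_t^n.
\]
Thus the bounded variables $w(Y_I)\le\max_iw(Y_i)$ have the same law, and so they are
equal almost surely. The policy is therefore best of $n$ for the reward $w$.

Finally, suppose that $r$ is one to one and $F$ jumps at $s$. Then $\{r=s\}$ is a
single point of positive $P$-measure. The law of $w$ then has an atom, so the bound
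is not attained.
\end{proof}

\subsection{$f$-Divergences and R\'enyi Divergences}

\begin{proof}[Proof of Theorem~\ref{thm:f}]
For $n=1$ all terms vanish, so let $n\ge2$. Let $f'_-$ and $f'_+$ be the one sided
derivatives of $f$. Let $\mu$ be the Stieltjes measure of the nondecreasing function
$f'_+$ on $(0,n)$, so that $f'_+(s)=f'_-(n)-\mu((s,n))$ for $0<s<n$. Integrating over
$s\in(a,n)$ gives Taylor's formula
\begin{equation}\label{eq:taylor}
f(a)=f(n)+f'_-(n)(a-n)+\int_{(0,n)}(t-a)_+\,d\mu(t)
\end{equation}
for $0<a\le n$. It extends to $a=0$ by monotone convergence.

The function $u\mapsto nu^{n-1}$ on $[0,1]$ takes values in $[0,n]$ and has integral
$1$. It also satisfies
\[
\int_0^1(t-nu^{n-1})_+\,du=tu_t-u_t^n,
\]
which is the right side of \eqref{eq:hinge}. Put $c=f(n)+f'_-(n)(1-n)$ and apply
\eqref{eq:taylor} first with $a=w$ and then with $a=nu^{n-1}$. Tonelli's theorem and
Lemma~\ref{lem:hinge} give
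\[
\int f(w)\,dP=c+\int H(t)\,d\mu(t)\le c+\int(tu_t-u_t^n)\,d\mu(t)
=\int_0^1f(nu^{n-1})\,du,
\]
where the value $+\infty$ is allowed. Equality holds whenever it holds in the lemma.

For the R\'enyi divergence, take the convex function
$f(a)=(a^\alpha-1)/(\alpha-1)$ to obtain
\[
\frac1{\alpha-1}\int w^\alpha\,dP\le\frac1{\alpha-1}\cdot\frac{n^\alpha}{\alpha(n-1)+1}.
\]
This is an upper bound on $\int w^\alpha\,dP$ if $\alpha>1$ and a lower bound if
$\alpha<1$. In both cases, taking logarithms and dividing by $\alpha-1$ gives the
claim, with the same equality case. The bound on $\int w^\alpha\,dP$ is the same for
every prompt, so one may average before or after taking logarithms.
\end{proof}

\subsection{Reward Improvement}

\begin{proof}[Proof of Corollary~\ref{cor:reward}]
The reward is $Q$-integrable because $w\le n$. Put
$\delta=\mathbb E_Qr-\mathbb E_Pr$. Then $\delta\ge0$, because $r(Y_I)\ge r(Y_1)$
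almost surely. For $\lambda>0$, Jensen's inequality gives
\[
\lambda\delta-\KL(Q\|P)=\mathbb E_Q\log\frac{e^{\lambda(r-\mathbb E_Pr)}}{w}
\le\log\mathbb E_Pe^{\lambda(r-\mathbb E_Pr)}\le\frac{\lambda^2\sigma^2}{2}.
\]
Dividing by $\lambda$ and optimizing yields $\delta\le\sqrt{2\sigma^2\KL(Q\|P)}$.
Theorem~\ref{thm:main}, applied to the fixed prompt, completes the proof.
\end{proof}

\end{document}
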